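# An Additive Scaling Law for Grokking under Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

In grokking, a network generalizes long after it has fitted its training data. For Adam with learning rate $\eta$ and coupled $\ell_2$ coefficient $\lambda$, Luo et al. (2026) derived an approximate delay of order $1/(\eta\lambda)$ from an isotropic radial diffusion. We prove a delay law for the discrete mini-batch algorithm itself, on smooth interpolating networks with squared loss. With stabilizer $\varepsilon\ge0$, the delay is
$$\frac{2}{1-\beta_2}\log\frac1\lambda+O_{\mathbb P}\Big(\frac1\eta+\frac1\lambda+\frac{\varepsilon}{\eta\lambda}\Big),$$
with matching lower bounds under a nondegeneracy condition. The product $1/(\eta\lambda)$ survives only through $\varepsilon$. In the regime of the earlier expansion, the delay is logarithmic in $1/\lambda$, and its leading constant does not depend on the network, the data or the batch size. Our law also covers a range with $\lambda\ll\eta$, which lies outside that expansion.

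## 1 Introduction

On noise-free structured tasks, test performance can stay poor for many iterations after interpolation and then improve quickly (Power et al., 2022). Luo et al. (2026) describe this delay as a passage from a shell $M$ of memorizing solutions to a core $G$ of generalizing ones. Their Theorem 3 gives the mean passage time of Adam as
$$\tau_{M\to G}\approx\frac{\bar s}{\eta\lambda}\log\frac{\rho_M^{(0)}}{\rho_G^{(0)}}+\frac{c_\tau}{b\lambda}+\frac{c_\tau^{(2)}}{\lambda^2}+O\Big(\frac{\eta}{\lambda^3}\Big).\tag{1}$$
Here $\rho_M^{(0)},\rho_G^{(0)}$ are the two radii and $b$ is the batch size. The scale $\bar s$ of Adam's denominator is taken to be $O(b^{-1/2})$ and independent of $\eta$ and $\lambda$. The derivation sets $\varepsilon=0$, passes to a diffusion, assumes isotropic noise and a scalar preconditioner, discards two residual terms, and expands in $\eta/\lambda$.

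When the data can be interpolated, however, the gradient noise vanishes with the residuals, so the dynamics determine $\bar s$. We find two stages after memorization. In the *forgetting stage*, the second moment still stores the large early gradients, and the parameters barely move. In the *late stage*, the denominator is typically at most of order $\eta+\lambda+\varepsilon$, and the penalty carries the parameters into $G$.

Section 2 fixes notation and Section 3 states the geometric hypotheses. Section 4 analyzes the two stages and states the delay law. Section 5 gives examples, limitations and a comparison with earlier work. Proofs are in the appendix. Our contributions are as follows.

1. **Two-Sided Law for Discrete Adam.** Theorem 1 bounds the delay from both sides, with momentum, bias correction and mini-batch sampling. It uses no diffusion approximation or isotropy, and $G$ need not be a ball.
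2. **Exact Leading Term.** If $\varepsilon=0$ and $\eta\le\lambda\to0$, Theorem 2 gives $(1-\beta_2)\tau_{M\to G}/\log(1/\lambda)\to2$ in probability. This corrects the dependence of (1) on both $\lambda$ and $b$ for the typical delay.
3. **Saturation in the Learning Rate.** For a polynomial range of $\eta\gg\lambda$, the delay is of order $1/\lambda$ under the nondegeneracy condition, so a larger learning rate no longer changes its order.

## 2 Notations

**Data and Network.** The residuals $r_i(\theta)=f_\theta(x_i)-y_i$ form a $C^2$ map $r:\mathbb R^p\to\mathbb R^n$ with Jacobian $J$. The training loss is $L=\|r\|^2/(2n)$, and $P(\theta)$ is the orthogonal projector onto $\ker J(\theta)$.

**Memorization and Generalization.** Let $M=\{L<\epsilon_M\}$ for a fixed $\epsilon_M>0$. Let $G$ be any open set, such as a strict sublevel set of a continuous true loss. Their first hitting iterations are $\tau_M$ and $\tau_G$, and $\tau_{M\to G}=\tau_G-\tau_M$.

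**Adam's Update Rules.** Each batch $\xi_k$ consists of $b$ independent uniform indices. Starting from $m_{-1}=v_{-1}=0$, Adam (Kingma & Ba, 2015) computes
$$g_k=\frac1b\sum_{i\in\xi_k}r_i(\theta_k)\nabla r_i(\theta_k)+\lambda\theta_k,$$
$$m_k=\beta_1m_{k-1}+(1-\beta_1)g_k,\qquad v_k=\beta_2v_{k-1}+(1-\beta_2)\,g_k\odot g_k,$$
$$\theta_{k+1}=\theta_k-\eta D_k^{-1}m_k,\qquad D_k=(1-\beta_1^{k+1})\operatorname{diag}\Big(\sqrt{v_k/(1-\beta_2^{k+1})}+\varepsilon\Big),$$
with $0/0=0$. We fix $\beta_1\in[0,1)$. As in Luo et al., $\delta:=1-\beta_2=\alpha\eta$ with $\alpha>0$ fixed. Put
$$\sigma=\eta+\lambda+\varepsilon,\qquad\omega=\sigma/\lambda,\qquad\Omega=\sigma^{-1/10}.$$

**Trajectory Quantities.** With a time index, $r_k=r(\theta_k)$ and $J_k=J(\theta_k)$. Let $\mathbb E_k$ condition on the batches before $\xi_k$. Set
$$\Delta_k=\theta_{k+1}-\theta_k,\qquad \mu_k=\|\Delta_k\|+\|\Delta_{k-1}\|,\qquad q_k=\|r_k\|+\lambda,$$
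$$z_k=\theta_k+\frac{\beta_1}{1-\beta_1}\Delta_{k-1},\qquad X_k=1+\sum_j\frac{g_{k,j}^2}{v_{k,j}}.$$

## 3 Shell–Core Geometry

The first hypothesis makes the shell–core picture precise: outside the core, the norm can be lowered without changing the fit.

**Assumption 1 (Shell).** For some $R>0$, the set $\mathcal K$ is a compact, relatively open subset of $\{r=0,\ \|\theta\|\le R\}\setminus G$. On $\mathcal K$, the Jacobian has rank $n$ and $P(\theta)\theta\ne0$.

Choose $a_0>0$ so that both properties hold on the closed $2a_0$-neighborhood of $\mathcal K$, and so that this neighborhood contains no other point of $\{r=0,\ \|\theta\|\le R\}\setminus G$. Define the shell
$$\mathcal S=\{\theta\notin G:\ \operatorname{dist}(\theta,\mathcal K)\le a_0,\ \|\theta\|\le R\}.$$
By compactness, $\|r\|\ge a_1>0$ on $\{\theta\notin G: a_0\le\operatorname{dist}(\theta,\mathcal K)\le2a_0,\ \|\theta\|\le R\}$. This gives the *exit property*: if a step of length at most $a_0$ leaves $\mathcal S$ and ends with $\|r\|<a_1$ and $\|\theta\|\le R$, then it ends in $G$.

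The second hypothesis is needed only for the lower bound of order $1/\lambda$.

**Assumption 2 (Nondegenerate Core Boundary).** At each $\theta\in\mathcal K\cap\partial G$:

1. No entry of $J$ vanishes.
2. If $g=J^\top\rho+a\theta$, where $(\rho,a)\ne0$ and $\rho$ has at most $b$ nonzero entries, then no nonzero $u\in\ker J$ satisfies $u_jg_j\ge0$ for all $j$.

Proposition 1 verifies this for small cores around a generic minimum-norm interpolant.

**Definition (Admissible State).** The state at iteration $k_0\ge1/(\kappa\eta)$ is *$(\kappa,\chi)$-admissible with memory level* $\nu\in[\sigma,\kappa]$ if
$$\operatorname{dist}(\theta_{k_0},\mathcal K)\le\chi,\qquad\operatorname{dist}(\theta_{k_0},G)\ge1/\kappa,\qquad\|\theta_{k_0}\|\le R-1/\kappa,$$
$$\nu/\kappa\le\sqrt{v_{k_0-1,j}}\le\kappa\nu\ \text{ for all }j,\qquad\|m_{k_0-1}\|+\|r_{k_0}\|\le\kappa\nu.$$

Such a state has memorized but does not yet generalize. The proof of Theorem 2 shows how Adam reaches one from initialization.

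## 4 Second-Moment Memory and Solution Transition Analysis

In Sections 4.1–4.3, Assumption 1 holds, and $\kappa\ge1$ and a failure probability $\zeta\in(0,1)$ are fixed. We start from a $(\kappa,\chi)$-admissible state, relabel its iteration as $0$, and assume
$$\sigma^{11/10}\le\chi\lambda,\qquad\text{equivalently}\qquad 1\le\omega\le\chi\Omega.\tag{2}$$

Constants $c,C>0$ may depend on $r,G,\mathcal K,R,\alpha,\beta_1,\kappa,\zeta$. They do not depend on $\eta,\lambda,\varepsilon,\nu,\chi$, or on $b$ unless stated. The small number $\chi$ is chosen last, and $o(1)$ denotes a quantity that vanishes uniformly as $\chi\to0$. Note that (2) forces $\sigma\le\chi^{10}$.

### 4.1 Forgetting Stage

Without new gradients, $\sqrt{v_k}$ would decay like $\nu_k=\nu\beta_2^{(k+1)/2}$. For a large constant $B$, define
$$k_1=\min\{k\ge0:\nu_k<B\sigma\}=\frac2\delta\log_+\frac{\nu}{B\sigma}+O\Big(\log\frac1\eta\Big).\tag{3}$$

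**Lemma 1 (Forgetting Stage).** For a suitable $B$, with probability at least $1-\zeta/4$,
$$\max_{k\le k_1}\|\theta_k-\theta_0\|\le\tfrac12\min(a_0,1/\kappa),\qquad L(z_{k_1})\le\sigma,\qquad c\sigma\le\sqrt{v_{k_1-1,j}}\le C\sigma\ \text{ for all }j.$$

The proof is in Appendix A.2. From now on we condition on a history up to $k_1$ in this event.

### 4.2 Late-Stage Preconditioner Scale

After $k_1$, the effective step size need not be small and the loss may spike. We therefore control the loss and the second moment together. For a large constant $C_*$, put
$$S_k=\sqrt{\sigma^2+\|v_{k-1}\|_1},\qquad H_k=S_k+C_*L(z_k),\qquad W_k=\sqrt{H_k/\sigma}\ge1,$$
$$A_k=X_k+\frac{\mu_k^2}{\eta^2},\qquad Y_k=W_k+\frac{q_k^2}{\sigma^2\Omega^3}+A_k.$$
Let $\iota$ be the first $k\ge k_1$ with $\theta_k\notin\mathcal S$ or $W_k>\Omega$, and let $\iota_K=\min(\iota,k_1+K)$.

**Lemma 2 (Self-Regulated Scale).** For $k_1\le k\le\iota$, we have $q_k\le C\sqrt\sigma\,W_k$ and $\|D_k\|\le C\sigma W_k^2$. For every integer $K\ge1/\eta$,
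$$\mathbb E\Big[W_{\iota_K}+\eta\sum_{k_1\le k<\iota_K}Y_k\Big]\le C\eta K.$$

The proof is in Appendix A.3. The lemma says that the denominator is $O(\sigma)$ for most of the late stage.

### 4.3 Late-Stage Radius Dynamics

When $\lambda\ll\eta$, a single step can be much larger than the drift caused by the penalty. We measure the radius over blocks of $T=\lceil\Omega^{-6}/\eta\rceil$ steps, and write $t=\eta T\asymp\Omega^{-6}$. A *block* is an integer interval $I=[s,s+T)$ with $k_1\le s$ and $s+T<\iota$. Its weight and displacement are
$$w=Y_s+Y_{s+T}+\frac1T\sum_{k\in I}Y_k,\qquad h=z_{s+T}-z_s.$$

**Lemma 3 (Pathwise Radius Inequality).** Every block satisfies
$$\|z_{s+T}\|^2-\|z_s\|^2\le-\frac{ct}{\omega w^2}+\frac{Ctw}{\Omega}.\tag{4}$$
If all diagonal entries of $D_s$ are at least $d\ge\lambda$, then also
$$\|h\|\le\frac{Ct\lambda}{d}+\frac{Ctw}{\Omega}.\tag{5}$$

The proof is in Appendix A.4.

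*Remark.* Inequality (4) replaces the radial diffusion of Luo et al. It holds for every sequence of batches and needs no bound on the condition number of $D_k$.

### 4.4 Solution Transition Time

**Theorem 1 (Two-Sided Scaling Law).** Let Assumption 1 hold, and fix $\kappa\ge1$ and $\zeta\in(0,1)$. There are $\chi,c,C>0$, independent of $\eta,\lambda,\varepsilon,\nu,b$, with the following property. Suppose (2) holds. Let $\tau$ be the number of iterations Adam takes to reach $G$ from a $(\kappa,\chi)$-admissible state with memory level $\nu$. Then, with probability at least $1-\zeta$,
$$\tau\le\frac{2}{1-\beta_2}\log\frac\nu\sigma+C\Big(\frac1\eta+\frac1\lambda+\frac{\varepsilon}{\eta\lambda}\Big),\tag{6}$$
$$\tau\ge\frac{2}{1-\beta_2}\log_+\frac{c\nu}\sigma+c\Big(\frac1\eta+\frac{\varepsilon}{\eta\lambda}\Big).\tag{7}$$
If Assumption 2 also holds, the term $c/\lambda$ can be added to the right side of (7), with $\chi$ and $c$ now depending on $b$.

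The proof is in Appendices A.5 and A.6.

To start from initialization, fix $b$ and $\theta_{\rm init}$. Let $\Xi(\theta)\in\mathbb R^p$ be the coordinatewise second moment of the unregularized batch gradient. The unregularized Adam flow is
$$\dot{\bar\theta}=-\nabla L(\bar\theta)\oslash\sqrt{\frac{\bar v}{1-e^{-\alpha t}}},\qquad\bar v(t)=\alpha\int_0^te^{-\alpha(t-s)}\,\Xi(\bar\theta(s))\,ds,\qquad\bar\theta(0)=\theta_{\rm init},\tag{8}$$
where $\oslash$ is coordinatewise division.

**Theorem 2 (Scaling Law of Solution Transition Time).** Let Assumption 1 hold, and let $\Xi(\theta_{\rm init})$ have positive entries. Suppose that the flow (8) avoids $\overline G$ and converges to a point of $\mathcal K\setminus\overline G$ of norm less than $R$. Along any sequence of hyperparameters with $\sigma^{11/10}/\lambda\to0$,
$$\tau_{M\to G}=\frac{2}{1-\beta_2}\log\frac1\lambda+O_{\mathbb P}\Big(\frac1\eta+\frac1\lambda+\frac{\varepsilon}{\eta\lambda}\Big).\tag{9}$$
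In particular, if $\lambda\to0$ and $\eta+\varepsilon=o(\lambda\log(1/\lambda))$, then
$$\frac{(1-\beta_2)\,\tau_{M\to G}}{\log(1/\lambda)}\longrightarrow2\quad\text{in probability}.$$
Under Assumption 2, throughout the range of (9),
$$\tau_{M\to G}=\Theta_{\mathbb P}\Big(\frac{\log(1/\lambda)}{\eta}+\frac1\lambda+\frac{\varepsilon}{\eta\lambda}\Big).\tag{10}$$

Here $\Theta_{\mathbb P}$ means that the ratio and its reciprocal are bounded in probability. The proof is in Appendix A.7.

*Remark.* The transition is abrupt. Suppose $\eta+\varepsilon=O(\lambda)$, and take two generalization tolerances that both satisfy the hypotheses. By (9), their hitting times differ by $O_{\mathbb P}(1/\eta)$, a vanishing fraction of the delay.

## 5 Validation

### 5.1 Validation of the Hypotheses

**Proposition 1 (Examples).**

1. Let $r(\theta)=\Phi\theta-y$ with $\operatorname{rank}\Phi=n<p$. Let $G$ be bounded and contain the minimum-norm interpolant, and let $\Xi(\theta_{\rm init})$ have positive entries. After adding any sufficiently long vector of $\ker\Phi$ to $\theta_{\rm init}$, all hypotheses for (9) hold for large $R$.
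2. For any network, let $\theta^\star$ be an interpolant with $\theta^\star=J(\theta^\star)^\top\psi$. Suppose that all entries and all $n\times n$ minors of $J(\theta^\star)$ are nonzero, and that $\psi$ has more than $b$ nonzero entries. Then Assumption 2 holds whenever $\mathcal K\cap\partial G$ lies in a sufficiently small neighborhood of $\theta^\star$.

The proof is in Appendix A.8. For linear models with $b<n$, the conditions on $J$ and $\psi$ in part 2 hold for almost every $(\Phi,y)$.

**Discussions and Limitations.** Our results require smooth residuals and squared loss, so they do not cover the ReLU experiments of Luo et al. They control every fixed quantile of the delay, but we make no claim about its mean. The network size is fixed, and we do not identify the constant in the $O_{\mathbb P}$ term. We do not claim that the exponent $11/10$ is optimal.

### 5.2 Literature Validation

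Comparing (10) with (1) shows that the effective scale in our setting is
$$\bar s\asymp\lambda\log(1/\lambda)+\eta+\varepsilon.$$
For $\varepsilon=0$ it tends to zero. Hence (1) with a constant $\bar s>0$ fails to describe the typical delay even for ridge regression.

The product law is established for non-adaptive methods. Boursier et al. (2025) prove that gradient flow minimizes the norm along the interpolation manifold on the time scale $1/\lambda$. Our hypothesis that the unregularized flow converges is modeled on theirs. Xu et al. (2026) prove grokking for gradient descent in ridge regression. Kim (2026) obtains the scale $(1-\beta)/(\eta\lambda)$ for full-batch heavy ball, and lists stochastic gradients and adaptive optimizers as open.

Truong et al. (2026a,b) give product laws for SGD and AdamW, with the AdamW rate constant measured empirically. Their decay is decoupled and bypasses the denominator, so these laws do not conflict with ours. Li et al. (2025) analyze Adam near a manifold of minimizers without weight decay.

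The two mechanisms behind our law are known in other settings. Bai et al. (2026) and Gronich and Vardi (2026) study regimes in which the second moment is dominated by its own decaying memory. Cohen et al. (2022) and Thilak et al. (2022) document the instabilities of adaptive methods. To our knowledge, neither mechanism had yielded a two-sided grokking law for mini-batch Adam.

## 6 Conclusions

With a coupled penalty, Adam first forgets its early gradients and then crosses the memorization shell at a speed set by $\lambda/(\eta+\lambda+\varepsilon)$. The two durations add. In the small-learning-rate regime with negligible stabilizer, the first dominates and gives the universal delay $2\log(1/\lambda)/(1-\beta_2)$.

## References

- Bai, Zhao, Zhou, Xu, Zhang (2026). Towards understanding Adam convergence on highly degenerate polynomials. arXiv:2603.09581.
- Barakat, Bianchi (2021). Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. *SIAM J. Optim.*
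- Boursier, Pesme, Dragomir (2025). A theoretical framework for grokking: interpolation followed by Riemannian norm minimisation. arXiv:2505.20172.
- Cohen et al. (2022). Adaptive gradient methods at the edge of stability.
- Défossez, Bottou, Bach, Usunier (2022). A simple convergence proof of Adam and Adagrad. *TMLR*.
- Ghadimi, Feyzmahdavian, Johansson (2015). Global convergence of the heavy-ball method for convex optimization. *ECC*.
- Gronich, Vardi (2026). Watch your step: Adam's margin maximization bias depends on the learning rate schedule. arXiv:2611.01929.
- Kim (2026). Grokking on the weight-decay clock. arXiv:2607.23967.
- Kingma, Ba (2015). Adam: a method for stochastic optimization. *ICLR*.
- Li, Wen, Lyu (2025). Adam reduces a unique form of sharpness. arXiv:2511.02773.
- Luo, Gagné, Ngnawé, Ullah, Morrissey (2026). A stochastic–geometric theory of scaling laws in grokking. arXiv:2606.30388.
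- Power et al. (2022). Grokking: generalization beyond overfitting on small algorithmic datasets.
- Thilak et al. (2022). The slingshot mechanism.
- Truong, Truong, Luu, Phan (2026a). The norm-separation delay law of grokking. arXiv:2603.13331.
- Truong, Truong, Luu, Phan (2026b). First-passage prediction of grokking delay. arXiv:2605.18845.
- Ward, Wu, Bottou (2019). AdaGrad stepsizes: sharp convergence over nonconvex landscapes. *ICML*.
- Xu, Vardi, Safran (2026). To grok grokking: provable grokking in ridge regression. arXiv:2601.19791.

## A Appendix

Three standard devices are used below. The shifted iterate $z_k$ comes from the analysis of heavy ball (Ghadimi et al., 2015). The logarithmic telescoping in (12) and the surrogate denominator in A.3 follow Ward et al. (2019) and Défossez et al. (2022).

### A.1 Elementary Estimates

Put $Q_k=D_k^{-1}D_{k-1}$ and $u_k=\eta D_k^{-1}g_k$. Since $k_0\ge1/(\kappa\eta)$, the bias-correction factors in $D_k$ lie in $[1/2,C]$ and change by a relative amount $O(\delta)$ per step. Moreover,
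$$\frac{v_{k-1,j}}{v_{k,j}}=\frac{1-\delta g_{k,j}^2/v_{k,j}}{\beta_2}.$$
This identity and $x\le-\log(1-x)$ give
$$\|Q_k\|\le1+C\delta,\qquad\|Q_k-\mathrm{Id}\|\le C\delta X_k,\tag{11}$$
$$\delta\sum_{k=s}^{s'-1}X_k\le C\delta(s'-s)+\sum_j\log\frac{v_{s'-1,j}}{v_{s-1,j}}.\tag{12}$$
The update rule reads
$$\Delta_k=\beta_1Q_k\Delta_{k-1}-(1-\beta_1)u_k,\qquad\|u_k\|\le C\eta\sqrt{X_k}.\tag{13}$$
We have $\beta_1\|Q_k\|\le(1+\beta_1)/2$, $X_k\le1+p/\delta$ and $\|\Delta_{-1}\|\le C\eta$. Hence
$$\|\Delta_k\|\le C\sqrt\eta,\qquad\sum_{k=s}^{s'-1}\|\Delta_k\|^a\le C\|\Delta_{s-1}\|^a+C\sum_{k=s}^{s'-1}\|u_k\|^a\quad(a=1,2).\tag{14}$$
Since $z_{k+1}-z_k=(\Delta_k-\beta_1\Delta_{k-1})/(1-\beta_1)$,
$$z_{k+1}-z_k=-u_k+E_k,\qquad E_k=\frac{\beta_1(Q_k-\mathrm{Id})\Delta_{k-1}}{1-\beta_1},\qquad\|E_k\|\le C\delta X_k\|\Delta_{k-1}\|.\tag{15}$$

Write $g_k=J_k^\top\rho_k+\lambda\theta_k$, where $\|\rho_k\|\le\|r_k\|$ and $\rho_k$ has at most $b$ nonzero entries. Its conditional mean is $\bar g_k=J_k^\top r_k/n+\lambda\theta_k$. Within distance $2a_0$ of $\mathcal K$, full rank and Taylor's formula give
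$$\|g_k\|\le Cq_k,\qquad\|\bar g_k\|^2\ge cq_k^2-C\lambda^2,\tag{16}$$
$$L(z_{k+1})-L(z_k)\le\bar g_k^\top(-u_k+E_k)+C(\mu_k^2+\lambda\mu_k).\tag{17}$$

### A.2 Proof: Forgetting Stage

Until $B$ is chosen, constants do not depend on it. If $k_1=0$, then $\nu\le2B\sigma$ and the claims follow from admissibility. Assume $k_1\ge1$. Put $\eta_k=\eta/\nu_k$, so that $\eta_k\le1/B$ for $k<k_1$.

Let $\iota'$ be the first $k$ with $\theta_k\notin\mathcal S$ or $\delta\sum_{l\le k}q_l^2/\nu_l^2>1/B$. Whether $k<\iota'$ is known before $\xi_k$ is drawn. We have
$$v_{k,j}=\nu_k^2\Big(\frac{v_{-1,j}}{\nu^2}+\delta\sum_{l\le k}\frac{g_{l,j}^2}{\nu_l^2}\Big).\tag{18}$$
Thus, for $k<\min(\iota',k_1)$ and every batch, the diagonal entries of $D_{k-1}$ and $D_k$ lie in $[c\nu_k,C\nu_k]$. Also $\delta X_k\le C/B$ and $\mu_k\le C\eta_k(q_k+\|m_{k-1}\|)$.

**Contraction.** Insert $u_k=\eta Q_kD_{k-1}^{-1}g_k$ into (17). By (11), (15) and (16),
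$$\mathbb E_kL(z_{k+1})-L(z_k)\le\eta_k\Big[-cq_k^2+C\lambda\big(q_k+\|m_{k-1}\|\big)+\frac CB\big(q_k^2+\|m_{k-1}\|^2\big)\Big].$$
Let $V_k=L(z_k)+c_0\eta_k\|m_{k-1}\|^2$. Since $\|\Delta_{k-1}\|\le C\eta_k\|m_{k-1}\|$,
$$V_k\le C(q_k^2+\|m_{k-1}\|^2),\qquad q_k^2\le C(V_k+\lambda^2).$$
Use $\|m_k\|^2\le\beta_1\|m_{k-1}\|^2+Cq_k^2$ and $\eta_{k+1}\le(1+\delta)\eta_k$. For $c_0$ small and then $B$ large, Young's inequality yields
$$\mathbb E_kV_{k+1}\le(1-c\eta_k)V_k+C\eta_k\lambda^2.$$

Put $t_k=\sum_{l<k}\eta_l$. Admissibility gives $V_0\le C\nu(\|r_0\|+\eta)\le C\chi\nu$. From $1/\nu_{l+1}-1/\nu_l\le\alpha\eta_l$ we get $\nu\le C\nu_k(1+t_k)$. Iterating the contraction and decreasing $c$,
$$\mathbb E[V_k;\,k\le\iota']\le C\lambda^2+C\chi\nu_ke^{-ct_k}\qquad(k\le k_1).$$

**Conclusion.** We have $\sum_{k<k_1}\eta_ke^{-ct_k}\le C$ and $\delta\sum_{k<k_1}\nu_k^{-a}\le C(B\sigma)^{-a}$ for $a=1,2$. Summing over those $k<k_1$ with $k\le\iota'$ gives
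$$\mathbb E\,\delta\sum_k\frac{q_k^2}{\nu_k^2}\le C(B^{-2}+\chi),\qquad\mathbb E\sum_k\eta_kq_k\le C(B^{-1}+\sqrt\chi).$$
Also $\mathbb E[V_{k_1};\,k_1\le\iota']\le C\sigma(\sigma+B\chi)$. By (14), the path length up to $\min(\iota',k_1)$ is at most $C\eta+C\sum_k\eta_kq_k$.

By Markov's inequality, outside an event of probability $C(B^{-1}+B\chi+\sqrt\chi)$:

- the first sum is at most $1/B$;
- the path length is at most $\frac12\min(a_0,1/\kappa)$;
- $V_{k_1}\le\sigma$ if $k_1\le\iota'$.

The first two facts exclude $\iota'<k_1$. Equation (18) and $\sigma\le\nu_{k_1-1}\le2B\sigma$ give the bounds on $v_{k_1-1}$. Choose $B$ large and then $\chi$ small. ∎

### A.3 Proof: Self-Regulated Scale

By (14), $q_k\le\|r(z_k)\|+C\sqrt\eta+\lambda\le C\sqrt\sigma\,W_k$. Put $\hat S_k=(S_k^2+\delta q_k^2)^{1/2}$. Then $\|D_k\|\le C\hat S_k\le CH_k$, which proves the pointwise claims. Below, $k<\iota$, so $H_k\le\sigma\Omega^2\le1$.

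**Loss Increment.** Let $\varsigma_j^2=\mathbb E_kg_{k,j}^2$, and let $D_j$ be the $j$th diagonal entry of $D_k$. Let $\tilde D_j$ be that entry with $g_{k,j}^2$ replaced by $\varsigma_j^2$. It does not depend on $\xi_k$, and
$$c\sqrt\delta\,\varsigma_j\le\tilde D_j\le C\hat S_k,\qquad|D_j-\tilde D_j|\le C\sqrt\delta\,(|g_{k,j}|+\varsigma_j).$$
The Cauchy–Schwarz and Young inequalities give
$$\Big|\mathbb E_k\,\bar g_{k,j}g_{k,j}\Big(\frac1{D_j}-\frac1{\tilde D_j}\Big)\Big|\le\frac{C|\bar g_{k,j}|\sqrt\delta\,\varsigma_j}{\tilde D_j}\sqrt{\mathbb E_kX_k}\le\frac{\bar g_{k,j}^2}{2\tilde D_j}+C\sqrt\delta\,q_k\,\mathbb E_kX_k.$$
Also $|\bar g_k^\top E_k|\le C\eta^{3/2}q_kX_k$ and $\mu_k^2+\lambda\mu_k\le\eta\sigma A_k$. Since $\sqrt\eta\,q_k\le C\sigma W_k$ and $\lambda^2/\hat S_k\le\sigma$, equations (16) and (17) yield
$$\mathbb E_kL(z_{k+1})-L(z_k)\le-c\eta\,q_k^2/\hat S_k+C\eta\sigma W_k\,\mathbb E_kA_k.$$

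**Second-Moment Increment.** We have $S_{k+1}^2\le\beta_2S_k^2+\delta(\sigma^2+Cq_k^2)$. Using $\sqrt{a+e}-\sqrt a\le e/\sqrt{a+e}$,
$$S_{k+1}\le(1-\delta/2)S_k+C\delta\big(\sigma+q_k^2/\hat S_k\big).$$
For $C_*$ large, the two increments combine to
$$\mathbb E_kH_{k+1}-H_k\le-c\eta\big(S_k+q_k^2/\hat S_k\big)+C\eta\sigma W_k\,\mathbb E_kA_k.$$
Since $L(z_k)\le C(q_k^2+\eta)$ and $\hat S_k\le CH_k\le C$, we have $S_k+q_k^2/\hat S_k\ge c(H_k+q_k^2/H_k)$. By concavity, $W_{k+1}-W_k\le(H_{k+1}-H_k)/(2\sigma W_k)$. With $W_k\le\Omega$, this gives
$$\mathbb E_kW_{k+1}-W_k\le-c\eta\Big(W_k+\frac{q_k^2}{\sigma^2\Omega^3}\Big)+C\eta\,\mathbb E_kA_k.\tag{19}$$

**Conclusion.** We have $v_{k_1-1,j}\ge c\sigma^2$ and $v_{\iota_K-1,j}\le\sigma^2W_{\iota_K}^4$. By (12)–(14), on every path,
$$\eta\sum_{k_1\le k<\iota_K}A_k\le C\eta K+C\log W_{\iota_K}.$$
Sum (19) up to the bounded stopping time $\iota_K$ and use $W_{k_1}\le C$. The expectation in the lemma is then at most $C\eta K+C\,\mathbb E\log W_{\iota_K}$. The last term is absorbed using $C\log W\le W/2+C'$. ∎

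### A.4 Proof: Pathwise Radius Inequality

Let $\ell=\sum_{k\in I}(\mu_k+\|u_k\|)$. By Cauchy–Schwarz, $\ell\le Ct\sqrt w$, and $\|h\|\le C\ell$. If $w>\Omega^2$, then $\|h\|\le Ctw/\Omega$ and both claims follow. So assume $w\le\Omega^2$. Write $D=D_s$, $P=P(\theta_s)$, $h_\parallel=Ph$ and $h_\perp=h-h_\parallel$.

**Tangential Balance.** By (15),
$$Dh=-\eta\sum_Ig_k+\sum_I(D_k-D)u_k+D\sum_IE_k.$$
We have $\delta\sum_IX_k\le Ctw$ and $\|D_k\|\le C\sigma\Omega^2$. Hence $\|D_k-D\|\le C\sigma\Omega^2tw$ by (11), and $\sum_I\|E_k\|\le Ctw\ell$.

Since $PJ_s^\top=0$, every batch gradient satisfies $Pg_k=\lambda P\theta_s+O(q_k\ell)$. Also $\eta\sum_Iq_k\le t\sigma\Omega^{3/2}\sqrt w$. Therefore
$$PDh=-\lambda tP\theta_s+e,\qquad\|e\|\le C\sigma\Omega^2t^2w^{3/2}\le C\lambda t\,\omega/\Omega=o(1)\lambda t.\tag{20}$$

**Normal Displacement.** Taylor's formula gives $J_sh=r(z_{s+T})-r(z_s)+O(\ell^2)$. At both endpoints, $\|r(z_k)\|\le q_k+C\mu_k\le C\sigma\Omega^{3/2}\sqrt w$. Also $\ell^2\le C\sigma\sqrt w$. Since $J_s$ has full rank and $\sigma\le t\Omega^{-4}$,
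$$\|h_\perp\|\le Ct\Omega^{-5/2}\sqrt w.$$

**Conclusion.** Write $\|x\|_D^2=x^\top Dx$. Pairing (20) with $2h_\parallel$ gives
$$2\lambda t\,\theta_s^\top h_\parallel+\|h\|_D^2+\|h_\parallel\|_D^2=\|h_\perp\|_D^2+2e^\top h_\parallel.\tag{21}$$
The two terms on the right are at most $C\sigma t^2w\Omega^{-3}$ and $C\sigma t^2w\Omega^{-2}$. By Assumption 1, $\|P\theta_s\|\ge c$. Thus (20) and $\|D\|\le C\sigma w^2$ give
$$\|h\|_D^2\ge\frac{\|PDh\|^2}{\|D\|}\ge\frac{c\lambda^2t^2}{\sigma w^2}.$$
Dividing (21) by $\lambda t$ and using $\omega\le\Omega$,
$$2\theta_s^\top h_\parallel\le-\frac{ct}{\omega w^2}+\frac{Ctw}\Omega.$$
The left side of (4) equals $2\theta_s^\top h_\parallel+O(\|h_\perp\|+\ell^2)$, so (4) follows.

For (5), identity (21) and $\|e\|\le\lambda t$ give
$$d\|h_\parallel\|^2\le C\lambda t\|h_\parallel\|+C\sigma t^2w\Omega^{-3}.$$
Since $\sigma/d\le\omega\le\Omega$, we obtain $\|h_\parallel\|\le C\lambda t/d+Ct\sqrt w/\Omega$. Add the bound on $h_\perp$. ∎

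### A.5 Proof: Two-Sided Scaling Law

Take $K=\lceil C_3\omega/\eta\rceil$ with $C_3\ge1$. By Lemma 2, with probability at least $1-\zeta/4$,
$$W_{\iota_K}+\eta\sum_{k_1\le k<\iota_K}Y_k\le C_4\eta K,$$
where $C_4$ does not depend on $C_3$. Work on this event. For small $\chi$, we have $W_{\iota_K}<\Omega$ and $\|r_{\iota_K}\|=o(1)$. Any $T$ consecutive steps in $[k_1,\iota_K)$ have total length at most $\sqrt{tC_4\eta K}=o(1)$. Also $z_k-\theta_k=o(1)$.

Choose the residue class modulo $T$ with the smallest sum of $Y_k$ over $[k_1,\iota_K)$. This choice may depend on the path, because Lemma 3 is pathwise. The blocks between consecutive points of the class cover the interval except for at most $T$ steps at each end. They satisfy
$$t\sum w\le3C_4\eta K,\qquad\text{hence}\qquad\frac t\Omega\sum w=o(1).\tag{22}$$

**Upper Bound.** Summing (4),
$$\|\theta_{\iota_K}\|^2\le\|\theta_{k_1}\|^2-\frac{ct}\omega\sum w^{-2}+o(1).\tag{23}$$
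In particular, $\|\theta_{\iota_K}\|<R$.

If $\iota_K=k_1+K$, the blocks cover at least $K/2$ steps. Jensen's inequality and (22) then give $t\sum w^{-2}\ge\eta K/(72C_4^2)$. For $C_3$ large, the right side of (23) would be negative.

Thus $\iota<k_1+K$ and $\theta_\iota\notin\mathcal S$. By the exit property, $\theta_\iota\in G$, so $\tau=\iota$. With (3), this proves (6).

**Lower Bound.** By Lemma 1, $\|\theta_\tau-\theta_{k_1}\|\ge1/(2\kappa)$. Apply Lemma 2 again with $K'=\lceil1/\eta\rceil$. Outside a further event of probability $\zeta/4$, we have $\eta\sum_{k_1\le k<\iota_{K'}}Y_k\le C$. Either $\tau-k_1>K'$, or Cauchy–Schwarz gives $1/(2\kappa)\le\sqrt{C\eta(\tau-k_1)}$. In both cases $\tau-k_1\ge c/\eta$.

If $\varepsilon<2\lambda$, this already covers the term $\varepsilon/(\eta\lambda)$. Otherwise, sum (5) with $d=\varepsilon/2$ to get
$$\frac1{2\kappa}\le C\eta(\tau-k_1)\frac\lambda\varepsilon+o(1).$$
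With (3), this proves (7). ∎

### A.6 Proof: Lower Bound of Order $1/\lambda$

Constants may now depend on $b$. Normalize $u$ and $(\rho,a)$ in Assumption 2 to unit length. By compactness, there are $\gamma>0$ and $0<a_2\le1/(4\kappa)$ such that, whenever $\theta_k$ is within $2a_2$ of $\mathcal K\cap\partial G$,
$$|(J_k)_{ij}|\ge\gamma\ \text{ for all }i,j,\qquad\|J_ku_k\|\ge\gamma\|u_k\|.\tag{24}$$
The second bound applies because $u_{k,j}g_{k,j}\ge0$ for all $j$.

Let $U$ be the closed $a_2$-neighborhood of $\mathcal K\cap\partial G$, and let $d_k$ be the smallest diagonal entry of $D_k$. By (11), $d_k$ needs at least $c/\eta$ steps to halve.

Choose $C_1$ and $C_2$ large and then $c_1$ small. We may assume $c_1\eta/4\ge\lambda$, since otherwise $c/\eta$ already gives the bound. Call $k\in[k_1,\iota_K)$ *primed* if $\theta_k\in U$, $d_{k-1}\le c_1\eta/2$ and
$$\|r_k\|\ge C_1\lambda+\|\Delta_{k-1}\|/C_2.\tag{25}$$
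This is determined before $\xi_k$ is drawn.

**A Primed Step Can Raise the Denominator.** Let $\Lambda=(2n)^{11b}$ and $N=\lceil\log_\Lambda(C/\lambda)\rceil$, with $C$ large. From a primed $k$, consider the event that each of the next $N$ batches consists of $b$ copies of an index with the currently largest absolute residual. Since $\lambda\ge\Omega^{-11}$, its conditional probability is at least $n^{-bN}\ge c/\Omega$. These steps move the iterate by at most $CN\sqrt\eta=o(1)$, so (24) remains valid.

Suppose that at one of these steps $l$, (25) holds and $d_l\le c_1\eta$. For $C_1$ large, $|g_{l,j}|\ge c\|r_l\|$ for all $j$. Hence
$$\|u_l\|\ge c\|r_l\|/c_1,\qquad\|r_l\|+\|\Delta_{l-1}\|\le CC_2c_1\|u_l\|.$$
Use (13), (24) and $r_{l+1}=r_l+J_l\Delta_l+O(\sqrt\eta\|\Delta_l\|)$. For $c_1$ small and $\gamma'=(1-\beta_1)\gamma/2$,
$$\|r_{l+1}\|\ge\gamma'\|u_l\|\ge\Lambda\|r_l\|,\qquad\|\Delta_l\|\le2\|u_l\|.$$
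If $C_2\ge4/\gamma'$, then (25) holds again at $l+1$. Residuals are bounded near $U$, so this growth cannot last $N$ steps. On the event considered, therefore, $d_l>c_1\eta$ for some $l\in[k,k+N)$.

**Primed Steps Are Rare.** Call $k$ a *jump time* if $d_{k-1}\le c_1\eta/2$ and $d_l>c_1\eta$ for some $l\in[k,k+N)$. By the halving bound, any $c/\eta$ consecutive iterations contain at most $N$ jump times. So $[k_1,k_1+K)$ contains at most $CN\omega\le C\Omega\omega$ of them.

Each primed step is a jump time with conditional probability at least $c/\Omega$. The expected number of primed steps is thus at most $C\Omega^2\omega$. After enlarging $C$, the number itself obeys this bound outside an event of probability $\zeta/4$.

**Speed near the Core.** Work also on the events of A.5. Consider those blocks of A.5 with $\theta_s,\dots,\theta_{s+T}\in U$. We show that, apart from blocks of total displacement $o(1)$, they satisfy
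$$\|h\|\le C\lambda T+Ctw/\Omega.\tag{26}$$

*Case 1: $d_s\ge c_1\eta/4$.* Then (26) follows from (5).

*Case 2: $d_s<c_1\eta/4$, and either $d_k>c_1\eta/2$ for some $k\in I$ or some $k\in(s,s+T]$ is primed.* By the halving bound, the first alternative occurs for at most $C\omega$ blocks. So this case has at most $C\Omega^2\omega$ blocks. By Cauchy–Schwarz and (22), their total displacement is at most
$$C\sum t\sqrt w\le C\sqrt{t\Omega^2\omega}\,\sqrt\omega\le C\omega/\Omega^2=o(1).$$

*Case 3: all other blocks.* Here (25) fails for every $k\in(s,s+T]$. We may assume $w\le\Omega^2$, since otherwise $\|h\|\le Ctw/\Omega$. Then $\|Q_k-\mathrm{Id}\|\le Ctw=o(1)$ on $I$, and (13) gives
$$(1-\beta_1)\|J_ku_k\|\le\|J_k\Delta_k\|+\|J_k\Delta_{k-1}\|+o(1)\|\Delta_{k-1}\|.$$
Let $\ell_0=\sum_I\|\Delta_k\|$. By (14), (24) and Taylor's formula,
$$\ell_0\le C'\Big(\|\Delta_{s-1}\|+\sum_{k=s}^{s+T}\|r_k\|\Big)+o(1)\ell_0,$$
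where $C'$ does not depend on $C_1,C_2,c_1$. Failure of (25) bounds $\sum_{k=s+1}^{s+T}\|r_k\|$ by $C_1\lambda T+\ell_0/C_2$. With $C_2\ge4C'$, we obtain
$$\|h\|\le C(\ell_0+\|\Delta_{s-1}\|)\le C\lambda T+C\sigma\Omega^{3/2}\sqrt w,$$
which implies (26).

**Conclusion.** We have $\theta_{\tau-1}\in\mathcal S$ and $\theta_\tau\in G$, and both $\|\Delta_{\tau-1}\|$ and $\|r_\tau\|$ are $o(1)$. By compactness, $\theta_\tau$ is within $o(1)$ of $\mathcal K\cap\partial G$. On the other hand, $\theta_{k_1}\notin U$. The final stay in $U$ before $\tau$ therefore has displacement at least $a_2-o(1)$. Summing over its blocks and using (22),
$$a_2-o(1)\le C\lambda(\tau-k_1).$$
Thus $\tau-k_1\ge c/\lambda$. The four excluded events have total probability at most $\zeta$, which completes the proof of Theorem 1. ∎

### A.7 Proof: Scaling Law of Solution Transition Time

Here iterations are counted from initialization, and limits are taken along the given sequence. Finite-time limits of this kind are standard (compare Barakat & Bianchi, 2021). We give the argument for fixed $\beta_1$.

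**Finite-Time Limit.** The vector $\bar v(t)/(1-e^{-\alpha t})$ is a weighted average of $\Xi(\bar\theta(s))$ over $s\le t$, and its entries are positive. The right side of (8) is therefore locally Lipschitz in the past path for the supremum norm, and the solution is unique.

Fix a horizon $t_*$, on which constants in this step may depend. Stop Adam if $\|\theta_k-\bar\theta(\eta k)\|>1$, so that gradients are bounded until then. The bias-corrected moment $\hat v_k$ averages $g_l\odot g_l$ over $l\le k$ with weights of order $1/(k+1)$. Hence $\|\Delta_k\|\le C\eta\sqrt{k+1}$, and the first $\eta^{-1/2}$ steps move the iterate by $O(\eta^{1/4})$.

For $\eta^{-1/2}\le k\le t_*/\eta$, apply Azuma's inequality and a union bound. With probability tending to one, every such $\hat v_k$ before stopping is within $\eta^{1/8}+C\lambda$ of the same average of $\Xi(\theta_l)$.

While the iterate has remained near $\theta_{\rm init}$, this gives $\hat v_{k,j}\ge c$ and steps of size $O(\eta)$. So it remains there for $c/\eta$ steps. Their contribution keeps $\hat v_{k,j}\ge c$ up to the horizon.

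On this range, $\|Q_k-\mathrm{Id}\|\le C/k$, and the identity in (15) becomes
$$z_{k+1}-z_k=-\eta D_{k-1}^{-1}g_k+O(\eta/k).$$
The martingale part sums to $O_{\mathbb P}(\sqrt\eta)$ by Doob's inequality. Thus $e_k=\max_{l\le k}\|\theta_l-\bar\theta(\eta l)\|$ satisfies $e_k\le o_{\mathbb P}(1)+C\eta\sum_{l<k}e_l$. By Gronwall's inequality, the stopping does not occur with probability tending to one, and $(\theta_k,v_k)$ converges to $(\bar\theta,\bar v)$ uniformly on $[0,t_*]$ in probability.

**Admissibility.** The flow converges to an interpolant, where $\Xi=0$, so $\bar v\to0$. Near this limit $J$ has full rank, and
$$\frac{d}{dt}L(\bar\theta)\le-\frac{c\,L(\bar\theta)}{\max_j\sqrt{\bar v_j}}.$$
Hence $L(\bar\theta(t))$ decays faster than every exponential. Since $\|\Xi\|\le CL$ along the flow, $e^{\alpha t}\bar v(t)$ converges to a vector with finite positive entries.

Consequently there is one $\kappa$ with the following property. For every $\chi$ and all sufficiently large $t_*$, the state at $k_0=\lfloor t_*/\eta\rfloor$ is $(\kappa,\chi)$-admissible with $\nu=e^{-\alpha t_*/2}$, with probability tending to one. For the momentum we use $\|m_{k_0-1}\|\le C\|r(\bar\theta(t_*))\|+o_{\mathbb P}(1)$, with $C$ independent of $t_*$.

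**Conclusion.** Given $\zeta$, take $\chi$ from Theorem 1 and then fix $t_*$ large. With probability tending to one, $\tau_M\le k_0<\tau_G$. Apply Theorem 1 at $k_0=O(1/\eta)$, where $\nu$ is now a constant. Finally,
$$\log\frac1\sigma=\log\frac1\lambda-\log\omega,\qquad0\le\log\omega\le\omega,\qquad\frac\omega\eta=\frac1\eta+\frac1\lambda+\frac\varepsilon{\eta\lambda}.$$
These relations turn the bounds of Theorem 1 into (9) and (10). If $\lambda\to0$ and $\eta+\varepsilon=o(\lambda\log(1/\lambda))$, then $\sigma^{11/10}/\lambda\to0$ and $\omega=o(\log(1/\lambda))$, which gives the limit $2$. ∎

### A.8 Proof: Examples

**Part 1.** The minimum-norm interpolant is the only interpolant with $P\theta=0$, and it lies in $G$. So Assumption 1 holds with $\mathcal K=\{r=0,\ \|\theta\|\le R\}\setminus G$.

Along (8), $L$ is nonincreasing, so $\Xi$ is bounded. Full rank gives exponential decay of $L$, hence $\bar v\to0$, and then decay faster than every exponential as in A.7. The bias-corrected second moments are at least $ce^{-\alpha t}$, so $\|\dot{\bar\theta}\|\le Ce^{\alpha t/2}\sqrt L$. The flow therefore exists for all time, has finite length, and converges to an interpolant.

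The flow commutes with translations by $\ker\Phi$. A sufficiently long translation moves the whole path and its limit away from the bounded set $\overline G$. Take $R$ larger than the norm of the limit.

**Part 2.** At $\theta^\star$, we have $g=J^\top(\rho+a\psi)$. The support conditions give $\rho+a\psi\ne0$. Since all maximal minors are nonzero, $g$ has at most $n-1$ zero entries, and a nonzero $u\in\ker J$ has at least $n+1$ nonzero entries. So some product $u_jg_j$ is nonzero.

These products sum to $u^\top g=0$, so one of them is negative. Both conditions of Assumption 2 thus hold at $\theta^\star$. They persist nearby, by compactness of the sets of normalized $u$ and $(\rho,a)$. ∎
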